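# SPECTRAL GAPS AND EFFICIENT DENSITY ESTIMATION AT A POINT

Claude

*Autonomous unpublished manuscript*

A multivariate density, positive at a given point, is estimated there by counting the observations in a ball of volume $v$. The two-stage estimator of Krieger and Pickands matches the best small ball when the bias is asymptotic to a known power of $v$. We allow a bias $v^\alpha\ell(v)p(\log v)$, where $\alpha>0$, $\ell$ is slowly varying, $p$ is bounded, uniformly continuous and bounded away from zero, and all three are unknown. A single data-based volume has asymptotically no greater mean squared error than the best small ball, at each fixed density for which the spectrum of $p$ omits some interval. Without this gap condition, no estimator keeps the ratio of the two errors below a common constant. A second, explicit rule is equivalent in mean square to the best small ball under a regularity condition on the bias that admits logarithmic cusps and infinitely flat points. Such equivalence cannot hold for every regularly varying bias.

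*Key words and phrases.* Density estimation, asymptotic efficiency, window selection, regular variation, spectral gap.

**1. Introduction.** Let $X_1,\dots,X_n$ be independent observations from a density on $\mathbb R^k$ whose value at the origin is wanted. Woodroofe (1970), for $k=1$, and Krieger and Pickands (1981), for general $k$, showed that the best window of a kernel estimator can be replaced by an estimate with no first-order loss. Krieger and Pickands need a second-order expansion with nonzero Laplacian. Abramson (1982) and Hall (1993) studied the choice of the first stage, and Kabgani and Lotfian (2026) weakened the differentiability needed for integrated error. In all of this work the order of the bias is known.

When the order is unknown, the standard tool is the method of Lepski (1990). Its pointwise bounds exceed the ideal risk by a logarithmic factor; see Lepski and Spokoiny (1997), Spokoiny and Vial (2009) and Goldenshluger and Lepski (2014). Uniformly over Hölder classes this factor is unavoidable (Lepski, 1990; Brown and Low, 1996). The closest result we know with unknown order and no loss concerns the tail index: Drees and Kaufmann (1998) estimate the best sample fraction when the bias is asymptotic to an unknown power.

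We extend the Krieger–Pickands theorem for the uniform kernel in two ways. Section 2 describes the densities. In Section 3 we construct one window that is efficient, with no logarithm and no constant factor, for every regularly varying bias of positive index and for a large class of oscillating ones. Among restrictions on the spectrum of the oscillation, a gap turns out to be necessary and sufficient. In Section 4 we obtain exact equivalence with the best window, for a class in which the unknown index may be anywhere in $[0,\infty]$. We also show that no estimator has both properties.

As in Krieger and Pickands (1981), the density is fixed as $n\to\infty$. Low (1992) and Brown, Low and Zhao (1997) explain how such statements differ from uniform ones. Several ideas below are borrowed. Estimating the bias from a combination of windows goes back at least to Schucany and Sommers (1977). Our two-sided bound on the bias is akin to the self-similarity conditions of Picard and Tribouley (2000) and Giné and Nickl (2010). Lemma 3.2 is a variant of Lepski's rule, and the selection in Theorem 3.4 is Gold's (1967) identification by enumeration. Lemma A.2 is an elementary case of the gap theorems of Levinson (1940). The two thresholds in Section 4 come from Drees and Kaufmann (1998), and the lower bounds iterate the two-point argument of Lepski and of Brown and Low.

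**2. Discussion of the results.** Let $C_k$ be the volume of the unit ball and let $H$ be the distribution function of $V_i=C_k|X_i|^k$. Let $M(v)$ count the $V_i\le v$. The estimator with window $v$ is

$$\hat f_n(v)=M(v)/(nv).$$

We assume throughout that $H(v)/v\to f\in(0,\infty)$ as $v\to0$. If the density is continuous at the origin, $f$ is its value there. The bias, the random error and the mean squared error are

$$b(v)=\frac{H(v)}v-f,\qquad \xi(v)=\hat f_n(v)-\frac{H(v)}v,\qquad R_n(v)=b^2(v)+\frac{H(v)\{1-H(v)\}}{nv^2}.$$

For all densities considered below, $b$ has no zero in some interval $(0,v_1]$. We put

$$R_n^*=\inf_{0<v\le v_1}R_n(v).$$

For large $n$ this does not depend on $v_1$, and it is at least a positive multiple of $1/n$. Like the optimum of Krieger and Pickands, it ignores large windows at which the bias happens to vanish (Hazelton, 1998). A nonrandom sequence $v_n^*\le v_1$ is called *optimal* if $R_n(v_n^*)\sim R_n^*$.

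Under the assumptions of Krieger and Pickands, $b(v)\sim\gamma v^{2/k}$ with $\gamma\ne0$. Their main result is that a two-stage estimator $\check f_n$ satisfies

$$\check f_n-\hat f_n(v_n^*)=o_p\{(R_n^*)^{1/2}\}.\tag{2.1}$$

We consider instead densities with

$$b(v)\sim v^\alpha\ell(v)\,p(\log v)\qquad\text{as }v\to0.\tag{2.2}$$

Here $0<\alpha<\infty$, $\ell$ is positive and slowly varying, and $p$ is bounded and uniformly continuous with $\inf|p|>0$. The *spectrum* of $p$ is the support of its distributional Fourier transform. For a closed set $\Lambda\subset\mathbb R$, let $\mathcal F_\alpha(\Lambda)$ consist of the densities satisfying (2.2) with spectrum contained in $\Lambda$. Let $\mathcal F$ be the union of these classes over all $\alpha>0$ and all $\Lambda\ne\mathbb R$, together with the densities for which $p$ is almost periodic.

Constant $p$ gives every regularly varying bias of positive index. This covers the case of Krieger and Pickands, power cusps, and smooth densities with zero Laplacian but some nonzero iterated Laplacian. Periodic $p$ arises, for instance, when $k=1$ and the density near the origin is the Weierstrass function

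$$f+\sum_{j\ge0}2^{-j\alpha}(1-\cos2^jx),\qquad 0<\alpha<1.$$

A factor $p$ with bounded spectrum is also allowed, and need not be periodic in any sense.

For each $\varepsilon>0$ we shall find a window $\hat v_n$, depending only on the sample and $\varepsilon$, such that at every density in $\mathcal F$

$$\limsup_{n\to\infty}E\{\hat f_n(\hat v_n)-f\}^2/R_n^*<1,\tag{2.3}$$

$$\limsup_{n\to\infty}ER_n(\hat v_n)/R_n^*\le1+\varepsilon.\tag{2.4}$$

The first relation says that the estimator is efficient. Its strictness is superefficiency of the kind discussed by Brown, Low and Zhao (1997). The second says that the chosen window is itself nearly optimal.

The difficulty is that near the best window the bias is no larger than the noise. It must therefore be extrapolated from larger windows. A gap in the spectrum makes this possible by a linear formula, and a suitable formula can be found from the data.

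We write $\tilde f_n=\hat f_n(n^{-1/2})$ and $x\vee y=\max(x,y)$. The events $\Omega_n$ are those of Lemma A.1. Their complements have probability $O(n^{-A})$ for every $A$, and $\tilde f_n\to f$ uniformly on them.

**3. Main results.** Fix $\varepsilon\in(0,1)$ and put $\varepsilon'=\varepsilon/100$. A *filter of size* $\delta$ is a finite list of rational pairs $(c_i,t_i)$ with $t_i\ge1$, $\sum c_i=0$ and $\sum|c_i|\le\delta$. We shall use the following conditions, required for all $0<v\le w\le v_0$:

$$K^{-1}\le f+b(v)\le K,\tag{3.1}$$

$$K^{-1}(w/v)^{1/K}|b(v)|\le|b(w)|\le K(w/v)^K|b(v)|,\tag{3.2}$$

$$|b(w)-b(v)|\le\varepsilon'|b(v)|\quad\text{if }w\le(1+\eta)v,\tag{3.3}$$

$$\Big|\sum c_ib(t_iv)-b(v)\Big|\le\delta|b(v)|.\tag{3.4}$$

LEMMA 3.1. *For each density in $\mathcal F$ there are an integer $K\ge2$ and a rational $\eta\in(0,\varepsilon']$ with the following property. For every $\delta>0$, (3.1)–(3.4) hold with some filter of size $\delta$ and some rational $v_0\in(0,1]$.*

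PROOF. We have $\ell(tv)/\ell(v)\to1$ locally uniformly in $t$. For small $v\le w$, the ratio $\ell(w)/\ell(v)$ lies between $\frac12(w/v)^{-\alpha/2}$ and $2(w/v)^{\alpha/2}$ (Bingham, Goldie and Teugels, 1987, Theorems 1.2.1 and 1.5.6). With the assumptions on $p$, these facts give (3.1)–(3.3).

For (3.4), let $p_x=p(\cdot+x)$, regarded as an element of the Banach space $\mathcal U$ of bounded uniformly continuous functions. The pairs

$$\Big(h,\int h(x)p_x\,dx\Big),\qquad h\in C_c(0,\infty),$$

form a linear subspace of $L^1((0,\infty),e^{-\alpha x}dx)\times\mathcal U$. We claim that $(0,p)$ is in its closure.

If not, the Hahn–Banach theorem gives a bounded function $g$ and a functional $\Phi\in\mathcal U^*$ such that $\Phi(p)\ne0$ and

$$\int h(x)\{g(x)e^{-\alpha x}+\Phi(p_x)\}\,dx=0\quad\text{for all }h.$$

Thus $P(x)=\Phi(p_x)$ is bounded and continuous, $P(0)\ne0$, and $P(x)=O(e^{-\alpha x})$ as $x\to+\infty$. If $p$ is almost periodic, so is $P$, and this is impossible. Otherwise the spectrum of $p$ omits an open interval. For each Schwartz function $\varphi$ whose Fourier transform is supported in that interval, $\int\varphi(x)p_x\,dx=0$, and hence $\int\varphi P=0$. So the spectrum of $P$ also omits an interval, contrary to Lemma A.2. The claim follows.

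Given $\delta'>0$, we now approximate a suitable integral by a Riemann sum. This yields rational $c_i$ and $t_i>1$ with

$$\sum|c_i|\le\delta',\qquad \Big\|\sum c_it_i^\alpha p_{\log t_i}-p\Big\|_\infty\le\delta'.$$

Adjoining the pair $(-\sum c_i,1)$ gives a filter of size $2\delta'$. By (2.2), it satisfies

$$\limsup_{v\to0}\frac{|\sum c_ib(t_iv)-b(v)|}{|b(v)|}\le\frac{\delta'(1+\|p\|_\infty)}{\inf|p|}.$$

It remains to take $\delta'$, and then $v_0$, small enough. ∎

In the next two lemmas we assume (3.1) and (3.2), and that $b$ does not vanish identically near zero. Then $b$ has constant sign on $(0,v_0]$. The letter $C$ denotes positive constants depending only on $K$. How large $n$ must be may depend on the density and on all the parameters.

For large $n$, choose $a=a_n\le v_0$ with $nab^2(a)=f$, and put

$$\sigma=|b(a)|=(f/na)^{1/2}.$$

Then $a\to0$, and by (3.2) $na$ grows at least like a power of $n$. For $t\ge1$ and $ta\le v_0$ we have $|b(ta)|\ge\sigma t^{1/K}/K$. For $t\le1$ the variance of $\hat f_n(ta)$ is at least $\sigma^2/(2t)$. Consequently, for large $n$,

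$$\sigma^2/C\le R_n^*\le3\sigma^2,\qquad C^{-1}\le v_n^*/a\le C.\tag{3.5}$$

LEMMA 3.2. *There is a window $\tilde a$, computed from the sample, $K$ and $v_0$, which lies in $[1/n,v_0]$ for large $n$ and for which $\Theta=(\tilde a/a)\vee(a/\tilde a)$ satisfies*

$$\limsup_{n\to\infty}E\Theta^{40K}\le C.$$

PROOF. Put $m=40K$, $q=(2K)^K$ and $u_j=v_0q^{-j}$, and let

$$D_j=(nu_j)^{1/2}\{\hat f_n(u_j)-\hat f_n(u_{j+1})\},\qquad x_j=(nu_j)^{1/2}|b(u_j)|.$$

Let $J$ be the first $j\ge0$ such that $|D_j|\le r$ or $nu_j\le(\log n)^4$, and set $\tilde a=u_J$. The constant $r=r(K)$ is chosen below.

By (3.2), $|b(u_{j+1})|\le|b(u_j)|/2$, so $x_j/2\le|ED_j|\le x_j$. Let $j_0$ be the last index with $u_j\ge a$. Then $x_j\ge q^{(j_0-j)/2}/C$ for $j\le j_0$, and $x_j\le C$ for $j\ge j_0$.

First let $j\ge j_0$. Given $\{M(v):v\ge u_j\}$, the count $M(u_{j+1})$ is binomial with parameters $M(u_j)$ and $H(u_{j+1})/H(u_j)$. On the event $A_j=\{M(u_j)\le2nH(u_j)\}$, therefore, $D_j$ has conditional mean at most $2x_j$ in modulus and conditional variance at most $2Kq^2$. By Chebyshev's inequality we may choose $r$ so that, on $A_j$, the conditional probability of $|D_j|>r$ is at most $q^{-m-1}$.

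For large $n$, $\Omega_n\subset A_j$ whenever $nu_j>(\log n)^4$. Successive conditioning gives

$$P(J>j_0+i,\ \Omega_n)\le q^{-(m+1)i},\qquad i\ge0.$$

Since $a/\tilde a\le n$, it follows that $\limsup E(a/\tilde a)^m\le C$.

Now let $j\le j_0$. For large $n$ we have $nu_j>(\log n)^4$. If $x_j\ge4r$, Lemma A.1(b) gives

$$P(J=j)\le P(|D_j-ED_j|\ge x_j/4)\le Cx_j^{-2m-2}\le Cq^{-(m+1)(j_0-j)}.$$

If $x_j<4r$, the last bound holds after enlarging $C$. Hence $\limsup E(\tilde a/a)^m\le C$. ∎

We next define a window from $K$, $\eta$, $v_0$, a filter, and a constant $T\ge2$.

1. At each grid point $v=(1+\eta)^i$ in $[\tilde a/T,T\tilde a]$, compute
$$\hat b(v)=\sum c_l\hat f_n(t_lv),\qquad \hat R(v)=\hat b^2(v)+\tilde f_n/(nv).$$
2. Retain the cell $[v,(1+\eta)v)$ if $\hat R(v)\le e^{6\varepsilon'}\min\hat R$.
3. Let $u$ be the largest of these grid points, retained or not, and put $f^\dagger=\hat f_n(u)-\hat b(u)$.
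4. Among the rationals in the retained cells, take the first, in a fixed enumeration, at which $|\hat f_n(v)-f^\dagger|$ is within $1/n$ of its infimum over those rationals. Truncate it to $[1/n,v_0]$ and call the result $\hat v$.

LEMMA 3.3. *There are $T$ and $\delta>0$, depending only on $K$, $\eta$ and $\varepsilon$, such that if the filter has size $\delta$ and (3.1)–(3.4) hold, then $\hat v\to0$ in probability and $\hat v$ satisfies (2.3) and (2.4).*

PROOF. We begin with a bound that holds for every sample. Let

$$\Xi=\sup_{1/n\le v\le v_0}\frac{|\xi(v)|}{\sigma\{1\vee(a/v)\}}.$$

Apply Lemma A.1(b) above $a$ and on each dyadic interval below $a$. Summing gives $E\Xi^8\le C$.

Both $\hat v/a$ and $a/\hat v$ are at most $2T\Theta$. In particular $\hat v\to0$ in probability. By (3.1) and (3.2), both $\{\hat f_n(\hat v)-f\}^2$ and $R_n(\hat v)$ are at most $\sigma^2Z$, where

$$Z=C(1+\Xi)^2(T\Theta)^{2K},\qquad\limsup EZ^2\le CT^{4K}.$$

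Let $G$ be the part of $\Omega_n$ on which

$$\Theta\le T^{1/2},\qquad \sup_{aT^{1/2}/2\le v\le v_0}|\xi(v)|\le\sigma T^{-1/8},$$

and $|\hat b(v)-b(v)|\le\sigma\delta^{1/2}$ at every grid point in $[aT^{-2},aT^2]$.

By Lemma 3.2 and Lemma A.1(b) with $m=40K$, the first two requirements fail with probability at most $CT^{-5K}$. As for the third, $\sum c_l=0$ and (3.4) show that $|E\hat b(v)-b(v)|\le\delta|b(v)|$. By Minkowski's inequality, the standard deviation of $\hat b(v)$ is at most $\delta(K/nv)^{1/2}$. The third requirement therefore fails with probability at most $C'\delta$, where $C'$ depends only on $K$, $\eta$ and $T$. Thus

$$\limsup E(Z;G^c)\le CT^{2K}(CT^{-5K}+C'\delta)^{1/2}.\tag{3.6}$$

This is as small as we please if $T$ is large and $\delta$ is then small.

Take a rational optimal sequence $v_n^*$. On $G$, for large $T$ and $n$, the cell containing $v_n^*$ is among those examined, by (3.5), and no truncation occurs. If $\delta$ is small, (3.5) also shows that $\hat R/R_n$ lies in $[e^{-\varepsilon'},e^{\varepsilon'}]$ at each grid point examined. By (3.3) and $\eta\le\varepsilon'$, throughout a cell $R_n$ is within a factor $e^{3\varepsilon'}$ of its value at the left endpoint.

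It follows that $\hat R\le e^{5\varepsilon'}R_n^*$ for the cell of $v_n^*$, while $\min\hat R\ge e^{-\varepsilon'}R_n^*$. That cell is therefore retained. Moreover, every retained window satisfies

$$R_n(v)\le e^{15\varepsilon'}R_n^*\le(1+\varepsilon/2)R_n^*.$$

Together with (3.5) and (3.6), this proves (2.4).

Choose a nonrandom rational $v_n'$ in the cell of $v_n^*$ with $|\log(v_n'/v_n^*)|\ge\frac13\log(1+\eta)$. Put

$$Y=\hat f_n(v_n^*)-f,\qquad Y'=\hat f_n(v_n')-f.$$

By the central limit theorem, every subsequence has a further subsequence along which $(Y,Y')/\sigma$ converges in law to

$$\big(\mu+W(t)/t,\ \mu'+W(t')/t'\big),$$

where $W$ is standard Brownian motion. The parameters lie in a compact set depending only on $K$ and $\eta$, and $t\ne t'$ on this set. These normal laws are nondegenerate. Hence there is $g=g(K,\eta)>0$ with $\liminf\sigma^{-2}E(Y^2-Y'^2)_+\ge g$, and so

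$$E\min(Y^2,Y'^2)\le R_n^*-g\sigma^2+o(\sigma^2).\tag{3.7}$$

On $G$ we have $u\ge aT^{1/2}/2$ and

$$|f^\dagger-f|=|\xi(u)-\hat b(u)+b(u)|\le\sigma(T^{-1/8}+\delta^{1/2}).$$

Both $v_n^*$ and $v_n'$ are available in step 4. Therefore, on $G$,

$$|\hat f_n(\hat v)-f|\le\min(|Y|,|Y'|)+2\sigma(T^{-1/8}+\delta^{1/2})+1/n.$$

Square, take expectations, and use (3.6), (3.7) and $1/n=o(\sigma)$. For $T$ large and then $\delta$ small, the mean squared error is eventually at most $R_n^*-g\sigma^2/2$. Since $R_n^*\le3\sigma^2$, (2.3) follows. ∎

THEOREM 3.4. *For each $\varepsilon>0$ there is a window $\hat v_n$, depending only on the sample and $\varepsilon$, which at every density in $\mathcal F$ tends to zero in probability and satisfies (2.3) and (2.4).*

PROOF. We may assume $\varepsilon<1$. A *scheme* consists of an integer $K\ge2$, rationals $\eta\in(0,\varepsilon']$ and $v_0\in(0,1]$, and a filter of the size $\delta(K,\eta,\varepsilon)$ given by Lemma 3.3. There are countably many schemes, and we list them once and for all. Call a scheme *valid* for a density if (3.1)–(3.4) hold. By Lemma 3.1, each density in $\mathcal F$ has a valid scheme.

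Replace $f$ by $\tilde f_n$, and $b(v)$ by $\tilde b(v)=\hat f_n(v)-\tilde f_n$, in (3.1)–(3.4). Say that a scheme *passes* if the resulting inequalities hold, up to an additive error $1/\log n$, for all rational $v,w$ with $1/\log n\le v\le w\le v_0$. Let $\hat v_n$ be the window $\hat v$ of the first scheme that passes among the first $n$. If none passes, let $\hat v_n=1$.

Fix a density in $\mathcal F$. Since $b(v)=O(v^{\alpha/2})$, there is $\beta>0$ such that, on $\Omega_n$ and for large $n$,

$$|\tilde f_n-f|+\sup_{v\ge1/\log n}|\tilde b(v)-b(v)|\le n^{-\beta}.$$

For a fixed scheme, the inequalities being tested magnify this error by at most a power of $\log n$. A valid scheme therefore passes on $\Omega_n$ for all large $n$. An invalid scheme violates one of the inequalities at some fixed $v,w$, which may be taken rational by continuity. It therefore fails on $\Omega_n$ for all large $n$.

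Only finitely many schemes precede the first valid one. Hence, for large $n$, that scheme is selected throughout $\Omega_n$, and Lemma 3.3 applies. Off $\Omega_n$ we have $\hat f_n(\hat v_n)\le n$, and $R_n(\hat v_n)$ is bounded. The contribution of $\Omega_n^c$ is thus $o(R_n^*)$. ∎

REMARK. Only the conclusion of Lemma 3.1, and the fact that $b$ is not identically zero near the origin, were used. The enumeration establishes existence and is not proposed for computation.

We now show that the gap is needed. The counterexamples here and in Section 4 are radial densities $x\mapsto H'(C_k|x|^k)$, built as follows. Start from $H_0(v)=v+v^{1+\alpha}$ on $[0,v_1]$, where $v_1$ is so small that $H_0(v_1)<1$ and $H_0'\le3/2$ there. Extend $H_0$ to an absolutely continuous distribution function.

Given estimators $\check f_n$, at stage $j$ we modify $H_{j-1}$ near zero to obtain $H_j$. We also find a sample size $n_j$, a window $y_j\le v_1$ and numbers $e_j,L_j>0$ such that, under $H_j$,

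$$P(|\check f_{n_j}-f|>e_j)>\tfrac12,\qquad R_{n_j}(y_j)<e_j^2/L_j.\tag{3.8}$$

For fixed $n_j$, both inequalities survive sufficiently small uniform changes of $H'$ on $[0,v_1]$. Each modification will be uniformly as small as we wish when its sample size is large. We can therefore keep $H_j'$ in $[\frac12,2]$ on $[0,v_1]$, and arrange that all later stages together preserve (3.8). At the limiting density,

$$E(\check f_{n_j}-f)^2/R_{n_j}^*\ge L_j/2\quad\text{for every }j.\tag{3.9}$$

THEOREM 3.5. *Let $\alpha>0$ and $C_0<\infty$. For any estimators $\check f_n$ there is a density in $\mathcal F_\alpha(\mathbb R)$ at which*

$$\limsup E(\check f_n-f)^2/R_n^*>C_0.$$

PROOF. Suppose not, and take $C_0\ge1$. Put $\lambda^2=50C_0$, and let $D\ge\lambda$ be a constant to be chosen. Fix a smooth nonincreasing $\chi$ equal to 1 on $[0,\frac12]$ and to 0 on $[1,\infty)$. With $w_0=v_1$ and $w_j\le w_{j-1}/4$, set

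$$H_j(v)=H_{j-1}(v)-d_jv\chi(v/w_j),\qquad d_j=Dw_j^\alpha.$$

The value at the origin is $f_j=f_{j-1}-d_j$. On $(0,v_1]$ the bias is

$$b_j(v)=v^\alpha+\sum_{i\le j}d_i\{1-\chi(v/w_i)\}.$$

As a function of $\log v$, the ratio $b_j(v)/v^\alpha$ is at least 1, bounded and Lipschitz, uniformly in $j$. Thus every $H_j$, and also the limit, belongs to $\mathcal F_\alpha(\mathbb R)$.

In the rest of this proof, constants depend only on $\alpha$ and $\chi$. Since $b_{j-1}(v)=v^\alpha$ near zero, our supposition gives

$$E_{j-1}(\check f_n-f_{j-1})^2\le CC_0n^{-2\alpha/(2\alpha+1)}$$

for large $n$. Take such an $n=n_j$, and determine $w_j$ by $nw_jd_j^2=\lambda^2$. Then

$$d_j^2\ge D^{2/(2\alpha+1)}n^{-2\alpha/(2\alpha+1)}.$$

The likelihood ratio of the two samples has second moment at most

$$\Big\{1+\int(H_j'-H_{j-1}')^2/H_{j-1}'\Big\}^n\le e^{C\lambda^2}.$$

By the Cauchy–Schwarz and Chebyshev inequalities,

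$$P_j(|\check f_n-f_{j-1}|\ge d_j/2)\le\{Ce^{C\lambda^2}C_0D^{-2/(2\alpha+1)}\}^{1/2}.$$

Choose $D$, independently of $j$, to make this less than $\frac12$. The first part of (3.8) then holds with $e_j=d_j/2$. At $y_j=w_j/2$,

$$R_n(y_j)\le w_j^{2\alpha}+4/(nw_j)\le5d_j^2/\lambda^2,$$

so the second part holds with $L_j=\lambda^2/21$. By (3.9), the ratio at the limiting density has upper limit at least $\lambda^2/42>C_0$. This is a contradiction. ∎

COROLLARY 3.6. *Let $\alpha>0$ and let $\Lambda$ be closed. There is a data-based window with $\limsup E\{\hat f_n(\hat v_n)-f\}^2/R_n^*\le1$ at every density in $\mathcal F_\alpha(\Lambda)$ if and only if $\Lambda\ne\mathbb R$.*

**4. Exact equivalence with the best window.** We return to the relation (2.1). Suppose that

$$b(v)-b(v/2)\sim\pm d(v),\qquad d(v)=\exp\{-\psi(\log(1/v))\},\tag{4.1}$$

with a fixed sign. Here $\psi$ is twice continuously differentiable for large $s$, and with $\Psi(s)=s+2\psi(s)$ we require

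$$\psi'\ge0,\qquad\psi'(s)\to\alpha\in[0,\infty],\qquad\Psi''/(\Psi')^2=o\{(\log\Psi)^{-2}\}.\tag{4.2}$$

For $\gamma\ne0$, direct calculation verifies these conditions in each of the following cases:

- $b(v)\sim\gamma v^\alpha(\log(1/v))^\beta$, with $0<\alpha<\infty$ and any real $\beta$. This contains the case of Krieger and Pickands.
- $b(v)=\gamma(\log(1/v))^{-\beta}$ near zero, with $\beta>0$. This is a logarithmic cusp, and $\alpha=0$.
- $b(v)\sim\gamma\exp(-v^{-\beta})$, with $\beta>0$. This is an infinitely flat point, and $\alpha=\infty$.

Put $L=4\log\log n$ and $Q(x)=(1-2^{-x})^2/(2x)$. For $i=1,2$, let

$$\hat w_i=\inf\big\{v\ge1/n:\ nv\{\hat f_n(v)-\hat f_n(v/2)\}^2\ge e^{iL}\big\}.$$

Let $\hat\kappa=L^{-1}\log(\hat w_2/\hat w_1)$, and let $\hat\alpha$ be $(\hat\kappa^{-1}-1)/2$ truncated to $[1/L,L]$. The window is

$$\bar v_n=\hat w_1\{\tilde f_nQ(\hat\alpha)e^{-L}\}^{\hat\kappa},\tag{4.3}$$

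truncated to $[1/n,1]$, and taken to be 1 if the formula is undefined.

THEOREM 4.1. *Under (4.1) and (4.2), for every optimal sequence $v_n^*$,*

$$E\{\hat f_n(\bar v_n)-\hat f_n(v_n^*)\}^2=o(R_n^*).$$

*In particular, (2.1) holds for $\hat f_n(\bar v_n)$, and $E\{\hat f_n(\bar v_n)-f\}^2\sim R_n^*$.*

PROOF. Summing (4.1) gives $b(v)\sim\pm B(v)$, where

$$B(v)=\sum_{j\ge0}d(v2^{-j})$$

is nondecreasing near zero. By (4.2), $d(v)/B(v)\to1-2^{-\alpha}$. If $\alpha<\infty$, then $B$ is regularly varying with index $\alpha$.

We first locate (4.3). The estimates in this step are uniform on $\Omega_n$. Let

$$\Gamma(v)=\log\{nvd^2(v)\}=\log n-\Psi(\log(1/v)).$$

Its derivative with respect to $\log v$ is $\Psi'\ge1$. By Lemma A.1(a), the noise in $(nv)^{1/2}\{\hat f_n(v)-\hat f_n(v/2)\}$ is $o(e^{L/2})$. Hence $\Gamma(\hat w_i)=iL+o(1)$.

Let $\alpha_n$ be the value of $\psi'$ at the point where $\Gamma=0$, and let $\bar\alpha_n$ be its truncation to $[1/L,L]$. Since $d\log\Psi'/d\Psi=\Psi''/(\Psi')^2$, condition (4.2) gives

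$$\Psi'=(2\alpha_n+1)\{1+o(1/L)\}\quad\text{where }|\Gamma|\le3L.\tag{4.4}$$

Thus $\hat\kappa=(2\alpha_n+1)^{-1}\{1+o(1/L)\}$, and so $\hat\alpha\sim\bar\alpha_n$ and $Q(\hat\alpha)\sim Q(\bar\alpha_n)$. Also $\log Q(\bar\alpha_n)=O(\log L)$.

Define the nonrandom window $w=w_n$ by

$$nwd^2(w)=fQ(\bar\alpha_n).$$

Substitution in (4.3), with (4.4), shows that before truncation $\Gamma(\bar v_n)=\Gamma(w)+o(1)$. Hence $\bar v_n\sim w$ and $d(\bar v_n)\sim d(w)$. Using regular variation when $\alpha<\infty$, and $B\sim d$ when $\alpha=\infty$, we obtain

$$\bar v_n\sim w,\qquad b(\bar v_n)\sim b(w).\tag{4.5}$$

Next we show that $w$ is optimal and compare it with $v_n^*$. Windows bounded away from zero may be ignored.

*Case $0<\alpha<\infty$.* Locally uniformly in $t$,

$$R_n(tw)=\frac f{nw}\Big\{\frac{t^{2\alpha}}{2\alpha}+\frac1t+o(1)\Big\}.$$

The limit has its unique minimum at $t=1$. The variance excludes small $t$, and the monotonicity of $B$ excludes large $t$. So $w$ is optimal, $v_n^*\sim w$, and $b(v_n^*)\sim b(w)$.

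*Case $\alpha=\infty$.* Here $nwb^2(w)\sim f/(2\bar\alpha_n)\to0$, so $R_n(w)\sim f/(nw)$. For fixed $t>1$, (4.4) gives

$$\Gamma(tw)\ge\log\{fQ(\bar\alpha_n)\}+\min(L,\bar\alpha_n\log t)\to\infty.$$

Windows above $tw$ thus have squared bias of larger order than $1/(nw)$. Windows below $w/t$ have variance at least $\{t+o(1)\}f/(nw)$. So $w$ is optimal, $v_n^*\sim w$, and both squared biases are $o(R_n^*)$.

*Case $\alpha=0$.* Put $\rho=d(w)/B(w)$, which tends to zero. By (4.4), $\psi'\le2\bar\alpha_n$ on the interval of length $L$ beginning at $\log(1/w)$. The terms of $B(w)$ with $j\le1/\bar\alpha_n$ are therefore at least $e^{-2}d(w)$, whence $\rho=O(\bar\alpha_n)$. Since $Q(\bar\alpha_n)$ is of exact order $\bar\alpha_n$,

$$nwb^2(w)\sim fQ(\bar\alpha_n)/\rho^2\to\infty.$$

Thus $R_n(w)\sim b^2(w)$. For $v\le\rho^2w$, the variance is at least $\{1+o(1)\}b^2(w)/Q(\bar\alpha_n)$, which is of larger order. For $v\ge\rho^2w$,

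$$B(v)\ge B(w)-d(w)\{1+2\log_2(1/\rho)\}=\{1-o(1)\}B(w).$$

So $w$ is optimal, $b(v_n^*)\sim b(w)$, and both variances are $o(R_n^*)$.

In each case $E\{\hat f_n(w)-\hat f_n(v_n^*)\}^2=o(R_n^*)$; in the first two we use Lemma A.1(c). Optimality implies $w\to0$ and $nw\to\infty$, so the truncation in (4.3) is eventually inactive on $\Omega_n$. By (4.5) and Lemma A.1(c),

$$E[\{\hat f_n(\bar v_n)-\hat f_n(w)\}^2;\Omega_n]=o(R_n^*).$$

The complement of $\Omega_n$ is negligible because $\hat f_n(\bar v_n)$ and $\hat f_n(w)$ are at most $n$. ∎

Two different rules are needed for Theorems 3.4 and 4.1, as the next result shows. With $\alpha=2/k$, it applies to every estimator that satisfies the conclusion of Krieger and Pickands under their assumptions.

THEOREM 4.2. *Let $0<\alpha<\infty$. Suppose that $\check f_n$ satisfies (2.1) at every radial density equal to $1+c|x|^{k\alpha}$ near the origin for some $c>0$. Then there is a density whose bias is regularly varying with index $\alpha$ and at which*

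$$\limsup E(\check f_n-f)^2/R_n^*=\infty.$$

PROOF. We use the construction leading to (3.9). Choose $\theta_j\in(0,1)$ and a smooth nondecreasing function $\mu_j$ such that $\mu_j=1/j$ on $(0,\theta_j]$, $\mu_j=1$ on $[1,\infty)$, and $x\mu_j'(x)/\mu_j(x)\le1/j$. On $(0,v_1]$ let

$$H_j(v)=v+v^{1+\alpha}\prod_{i\le j}\mu_i(v/w_i),$$

where $w_1<v_1$ and $w_j<\theta_{j-1}w_{j-1}$. Always $f=1$, and the infinite product is slowly varying.

Near zero, the bias of $H_{j-1}$ is $\gamma v^\alpha$ with $\gamma=1/(j-1)!$. Define $a$ and $\sigma$ by $\sigma=\gamma a^\alpha=(na)^{-1/2}$. An optimal window is $t^*a$, where $t^*=(2\alpha)^{-1/(2\alpha+1)}$. Set

$$y_j=aj^{2/(2\alpha+1)},\qquad w_j=y_j/\theta_j.$$

Under $H_j$ we then have $R_n(y_j)\le3\sigma^2j^{-2/(2\alpha+1)}$.

Keep $j$ fixed and let $n\to\infty$, so that $H_j$ depends on $n$. The derivatives of $H_j$ and $H_{j-1}$ differ by $O(\sigma)$, and only on an interval of length $O(a)$. The likelihood ratio of the samples therefore has bounded second moment. Consequently $\check f_n-\hat f_n(t^*a)=o_p(\sigma)$ under $H_j$ as well.

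Under $H_j$, the variable $\xi(t^*a)/\sigma$ is asymptotically normal with variance $1/t^*$. Hence there is $c_\alpha>0$, depending only on $\alpha$, such that

$$P_j(|\check f_n-1|>c_\alpha\sigma)>\tfrac12$$

for large $n$. Thus (3.8) holds with $e_j=c_\alpha\sigma$ and $L_j=c_\alpha^2j^{2/(2\alpha+1)}/4$. Since $L_j\to\infty$, the theorem follows from (3.9). ∎

REMARK. It follows that $\varepsilon$ cannot be zero in Theorem 3.4. At the densities in the hypothesis of Theorem 4.2, a window tending to zero and satisfying (2.4) with $\varepsilon=0$ has $\hat v_n/v_n^*\to1$ in probability. By Lemma A.1(c), its estimator satisfies (2.1). Then (2.3) fails at some density with regularly varying bias.

## APPENDIX

LEMMA A.1.

(a) *There are events $\Omega_n$, with $P(\Omega_n^c)=O(n^{-A})$ for every $A$, on which*
$$|\xi(v)|\le C_H(\log n)^{3/2}(nv)^{-1/2}\quad\text{for all }v\ge1/(2n).$$
*Here $C_H$ depends only on $H$.*

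(b) *Under (3.1), for $m\ge2$ and $1/n\le w\le v_0$,*
$$E\sup_{w\le v\le v_0}|\xi(v)|^m\le C(K,m)(nw)^{-m/2}.$$

(c) *If $w_n\le w_n'$, $w_n\to0$ and $w_n'/w_n\to1$, then*
$$E\sup_{v,v'\in[w_n,w_n']}\{\xi(v)-\xi(v')\}^2=o\{1/(nw_n)\}.$$

PROOF. The variables $nH(V_i)$ are uniform on $[0,n]$. Let $N$ be their counting function. Bernstein's inequality at the integers, and monotonicity between them, show that

$$|N(x)-x|\le(\log n)^{3/2}(1+x^{1/2})\quad\text{for all }x\in[0,n],$$

except with probability $O(n\exp\{-c(\log n)^{3/2}\})$ for some $c>0$. Since $M(v)=N(nH(v))$ and $H(v)/v$ is bounded, (a) follows.

The process $U(v)=M(v)/\{nH(v)\}$ is a martingale as $v$ decreases, and $\xi(v)=\{f+b(v)\}\{U(v)-1\}$. Doob's inequality and the usual bounds for binomial moments give (b). Doob's inequality also gives

$$E\sup_{w_n\le v\le w_n'}\{U(v)-U(w_n')\}^2\le\frac4{nH(w_n)}-\frac4{nH(w_n')}=o\Big(\frac1{nw_n}\Big).$$

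As $b(v)\to0$, this proves (c). ∎

LEMMA A.2. *Let $P$ be bounded and continuous, with spectrum omitting an open interval. If $P(x)=O(e^{-\alpha x})$ as $x\to+\infty$ for some $\alpha>0$, then $P(0)=0$.*

PROOF. Take a Schwartz function $\theta$ with $\theta(0)=1$ whose Fourier transform is supported in a sufficiently short interval about zero. Then $P\theta$ is integrable, and its Fourier transform vanishes on an interval. The function

$$F(z)=\int P(x)\theta(x)e^{zx}\,dx$$

is continuous for $0\le\operatorname{Re}z<\alpha$, analytic in the interior, and zero on a segment of the imaginary axis. By the reflection principle it vanishes identically. Hence $P\theta\equiv0$, and $P(0)=0$. ∎
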